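# Guiding and combining arbitrary density and hazard estimators with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parametric guide should give parametric accuracy when it is correct and cost little when it is wrong. We determine this cost when the estimator to be guided is arbitrary and has already used all $n$ observations. The loss is integrated squared error on a compact interval within the follow-up period, on which the density is bounded and bounded away from zero. Censoring is independent, with an unknown continuous distribution.

Suppose that the density lies in a given Hölder ball of order $s$ and that the guide is a Lipschitz finite-dimensional family in this ball. Then every density or hazard estimator has an explicit guided version that is as good as any chosen parametric fit, up to $O(n^{-3})$, when the guide is correct. Elsewhere the risk increases by at most a constant times
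$$n^{-(8s+1)/(8s+2)}(\log n)^{(5s+1)/(4s+1)}.$$
For the least favourable estimator this order is sharp, including the logarithm.

The construction uses a new form of cross-validation, which combines any $M$ estimators and competes with their full-sample risks without a stability assumption. On Hölder balls, such a combination can always be made at a cost negligible relative to the minimax risk if and only if $\log M=o(n^{1/(4s+2)})$.

**Key Words:** Aggregation; Cross-validation; Density estimation; Hazard estimation; Oracle inequality; Parametric guide; Right censoring.

## 1 Introduction

The density and the hazard function of a censored lifetime can be estimated within a parametric family or by smoothing. The first approach has risk of order $1/n$ if the family is correct. The second is slower, but does not depend on that choice. Many methods try to keep both advantages. Olkin and Spiegelman (1987) take a convex combination of the two estimates, and Hjort and Glad (1995) multiply a parametric start by a kernel correction.

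Talamakrouni, Van Keilegom and El Ghouch (2016) carried the latter method over to censored data. They proved that the guide alters the asymptotic bias of the kernel estimator and leaves its asymptotic variance unchanged. In their simulations, the guided kernel, ordinary kernel and logspline estimators each win in some cases. This raises two questions that are not specific to kernels. Can one always do as well as the best of several estimators? And can every estimator be given a guide, so that it becomes parametrically accurate under the model and loses almost nothing elsewhere?

The difficulty is that the estimators have already used the data. One can combine $M$ fixed functions at a cost of order $(\log M)/n$; see Yang (2000) and Juditsky *et al.* (2008). For estimators, these results and the general oracle inequalities for cross-validation (see Keleş *et al.* (2004) for censored data) give a comparison with candidates fitted to part of the sample. An additional assumption is needed to pass to the estimators that are actually used.

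Comparisons with full-sample estimators are available when the candidates have special structure. Marron and Padgett (1987) treat censored kernel estimators. Leung and Barron (2006), Bellec (2018) and Bellec and Zhang (2021) treat projection, affine and Lipschitz estimators of a Gaussian mean. Baraud (2011) allows arbitrary estimators, but his bound has a leading constant larger than one and involves their distance to models of controlled dimension. Luo and Barber (2024) show that black-box inference on the risk of an algorithm is severely limited unless the available sample is much larger than the training size.

In this paper we answer both questions for arbitrary estimators, under the boundedness and follow-up conditions of Assumption 3.1. Our method replaces observed failure times, one at a time, by synthetic ones drawn from a pilot estimate. It scores the refitted candidates on the removed values and processes the scores in reverse order. The resulting weights are applied to the candidates fitted to the original data. If the pilot has risk $\rho\ge 1/n$, the excess over the best of $M$ candidates is at most of order $\log(Mn)\sqrt{\rho/n}$.

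The square root is unavoidable. On a Hölder ball, and up to logarithms, the worst-case cost of combining two estimators is the geometric mean of $1/n$ and the minimax *estimation* rate. The worst-case cost of a finite-dimensional guide is the geometric mean of $1/n$ and the squared minimax *testing* rate. For smoothness two these costs are $n^{-9/10}$ and $n^{-17/18}$. To our knowledge, the procedure and both rates are new even for uncensored data.

Several ingredients are borrowed. Hiding a synthetic observation among real ones is the shuffling device of Axelrod *et al.* (2020, 2024), whose problem goes back to Le Cam (1974). Our update combines the fixed-share rule of Herbster and Warmuth (1998) with a quadratic correction in the spirit of Wintenberger (2017). The goodness-of-fit test and the second-moment calculation are of the kind found in Ingster and Suslina (2003). The lower bounds use random coding (Shannon, 1957), soft covering (Han and Verdú, 1993) and a constrained risk argument as in Brown and Low (1996). They are related to the all-or-nothing transitions studied by Niles-Weed and Zadik (2020).

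Section 2 defines the estimators and Section 3 states the results. Section 4 applies them to guided kernel smoothing, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

Let $T\ge0$ have density $f$, distribution function $F$, survival function $S$ and hazard function $\lambda=f/S$. Let $C$ be an independent censoring time with continuous survival function $\bar G$. We observe $n\ge6$ independent copies of $(X,\delta)=(\min(T,C),1\{T\le C\})$. Write $P$ for their common law and $\bar H=S\bar G$.

The target $\psi$ is either $f$ or $\lambda$ on a compact interval $I$ with right endpoint $\tau$. We choose the unit of time so that $I$ has length one. The norm and inner product are those of $L_2(I)$, and
$$R(\widehat\psi,P)=E_P\|\widehat\psi-\psi\|^2 .$$
The construction uses a constant $\kappa\in(0,1)$ such that $\kappa\le f\le1/\kappa$ on $I$ and $\bar H(\tau)\ge\kappa$.

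An estimator is any jointly measurable function of the sample and of $t\in I$. We truncate candidates to $[0,\kappa^{-2}]$, which cannot increase their loss. A randomized candidate is handled by fixing its random seed.

Let $p=P(\delta=1,X\in I)$. An observed failure time in $I$ has density $q=f\bar G/p$. This density belongs to the set $\mathcal Q$ of densities on $I$ with values in $[\kappa^2,\kappa^{-3}]$. Moreover,
$$\psi=\omega q,\qquad \omega=p/\bar G\ \text{ for the density},\qquad \omega=p/\bar H\ \text{ for the hazard}. \tag{2.1}$$

### 2.1 Preliminary estimators

Put $m=\lfloor n/6\rfloor$. The first three blocks of $m$ observations form the *preliminary part* of the sample. This division serves only to compute weights. The candidates use all $n$ observations.

From block 1, compute the empirical estimators $p_m$ and $\bar H_m$ and the Kaplan–Meier estimator $\bar G_m$. Truncate them to $[\kappa^2,1]$, $[\kappa,1]$ and $[\kappa,1]$, respectively. Substitution in (2.1) gives an estimator $\omega_m$ with values in $[\kappa^2,\kappa^{-1}]$.

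A *pilot* is any estimator $\breve f$ of $f$ based on the preliminary part. Let $\breve q$ be the $L_2$ projection of $\breve f\bar G_m/p_m$ on the closed convex set $\mathcal Q$, and put $\breve\psi=\omega_m\breve q$.

We shall use the following pilots. For $b=1,2,3$, let $\mu_b$ put mass $1/\{m\bar G_m(X_i)\}$ at each observed failure $X_i\in I$ of block $b$. Given a finite set $\mathcal N$ of functions with values in $[0,1/\kappa]$, put
$$\breve f_{\mathcal N}=\arg\min_{g\in\mathcal N}\Big\{\|g\|^2-2\int g\,d\mu_1\Big\}. \tag{2.2}$$

### 2.2 Combining estimators

Let $\widehat\psi_1,\dots,\widehat\psi_M$ be the candidates, and let $\pi$ be a probability vector with positive entries. Let $u^0\in I^\nu$ list the $\nu$ observed failure times in $I$ outside the preliminary part. For $u\in I^\nu$, write $\widehat\psi_j[u]$ for candidate $j$ computed from the whole sample with $u^0$ replaced by $u$.

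For a probability vector $w$, put $\psi_w=\sum_jw_j\widehat\psi_j[u]$ and $d_j=\widehat\psi_j[u]-\psi_w$. Define the score of candidate $j$ at $y\in I$ by
$$z_j(y)=\omega_m(y)d_j(y)-\langle d_j,\psi_w\rangle-\tfrac14\|d_j\|^2 .$$
With $\eta=\kappa^5/72$, the updated weights are
$$U_j(w,u,y)=\Big(1-\frac1n\Big)\frac{w_je^{\eta z_j(y)}}{\sum_lw_le^{\eta z_l(y)}}+\frac{\pi_j}{n}. \tag{2.3}$$

The combined estimator is computed as follows.

1. Draw $N$ uniformly from $\{0,\dots,n-1\}$.
2. For $t=1,\dots,N$, choose a coordinate of $u^{t-1}$ uniformly at random. Call its value $y_t$, and overwrite it with an independent draw from $\breve q$. This gives $u^t$.
3. Set $w^N=\pi$. For $t=N,\dots,1$, set $w^{t-1}=U(w^t,u^t,y_t)$.
4. Return
$$\widetilde\psi=\sum_{j}w_j^0\,\widehat\psi_j[u^0]. \tag{2.4}$$

If $\nu=0$, take $w^0=\pi$. Each candidate is fitted at most $n$ times, as in leave-one-out cross-validation, and always to a sample of size $n$.

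### 2.3 Guiding an estimator

Let $\{f_\theta:\theta\in\Theta\}$ be the guide and $s>0$ the smoothness index. Let $\widehat\psi$ be the estimator to be guided. Let $\widehat\psi_{\rm par}$ be any parametric fit, for instance the full-sample maximum likelihood fit. Put
$$r_n=\big(\sqrt{\log n}/n\big)^{4s/(4s+1)} .$$

Take the pilot (2.2), with $\mathcal N$ consisting of the $f_\theta$ for $\theta$ in a minimal $1/n$-net of $\Theta$. Divide $I$ into $k=\lceil r_n^{-1/(2s)}\rceil$ equal cells. Let $\Pi$ be the orthogonal projection on piecewise polynomials of degree less than $s$, acting on measures through its kernel. Define
$$V=\langle\Pi\mu_2-\Pi\breve f,\ \Pi\mu_3-\Pi\breve f\rangle .$$

If $V>c_1r_n$, the guided estimator $\widetilde\psi_{\rm g}$ equals $\widehat\psi$. Otherwise it is the combination (2.4) of two candidates:

- $\widehat\psi_0$, the projection of $\widehat\psi_{\rm par}$ on the $L_2$ ball with centre $\breve\psi$ and radius $c_2\sqrt{(\log n)/n}$, followed by truncation;
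- $\widehat\psi_1=\widehat\psi$.

The prior weights are $\pi_1=n^{-c_3}$ and $\pi_0=1-\pi_1$. The constants $c_1,c_2,c_3$ are chosen in the Appendix.

## 3 Theoretical results

Each result below holds for both the density and the hazard function.

**Assumption 3.1.**

(A.1) *The density satisfies $\kappa\le f\le1/\kappa$ on $I$.*

(A.2) *The follow-up satisfies $P(X>\tau)\ge\kappa$.*

### 3.1 A full-sample oracle inequality

The first theorem requires no smoothness of $f$ and no condition on the candidates.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. For any pilot, put $\rho(P)=n^{-1}+E_P\|\breve f-f\|^2$. Then, for every $n\ge6$ and every $j$, the estimator (2.4) satisfies*
$$R(\widetilde\psi,P)\le R(\widehat\psi_j,P)+c\,\log(n/\pi_j)\sqrt{\rho(P)/n},$$
*where $c$ depends only on $\kappa$.*

The candidates can supply their own pilot. Suppose that they are also defined for samples of size $m=\lfloor n/6\rfloor$. Let $R_n^*(P)$ and $R_m^*(P)$ be their smallest risks at the two sample sizes.

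**Corollary 3.1.** *There is a pilot such that, with $\pi_j=1/M$ and for all $P$ satisfying Assumption 3.1,*
$$R(\widetilde\psi,P)\le R_n^*(P)+c\,\frac{\log(Mn)}{\sqrt n}\Big\{R_m^*(P)+\frac{\log(Mn)}{n}\Big\}^{1/2},$$
*where $c$ depends only on $\kappa$.*

The risk at the reduced sample size, which is the leading term in a hold-out bound, now appears only in the remainder.

### 3.2 The cost of combining estimators

Let $\|\cdot\|_s$ be the usual Hölder norm of order $s>0$ on $I$, involving derivatives up to order $\lceil s\rceil-1$.

**Assumption 3.2.**

(B.1) *The density satisfies $\|f\|_s\le A$.*

Let $\mathcal P_s$ be the set of laws satisfying Assumptions 3.1 and 3.2. Call $P_0\in\mathcal P_s$ *interior* if the inequalities in (A.1) and (B.1) are strict. Write $\rho_n=n^{-2s/(2s+1)}$ for the minimax rate, and define
$$\mathcal E_n(M)=\sup_{\widehat\psi_1,\dots,\widehat\psi_M}\ \inf_{\widetilde\psi}\ \sup_{P\in\mathcal P_s}\Big\{R(\widetilde\psi,P)-\min_jR(\widehat\psi_j,P)\Big\}.$$
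The infimum is over all estimators, not only convex combinations.

**Theorem 3.2.** *Suppose $\mathcal P_s$ has an interior point. There are $c,c'>0$ such that, for all large $n$ and all $M\ge2$,*
$$c\min\Big\{\rho_n,\ \log M\sqrt{\rho_n/n}\Big\}\le\mathcal E_n(M)\le c'\min\Big\{\rho_n,\ \log(Mn)\sqrt{\rho_n/n}\Big\}.$$
*In particular, $\mathcal E_n(M_n)=o(\rho_n)$ if and only if $\log M_n=o(n^{1/(4s+2)})$.*

The bounds have the same order when $M$ is at least a fixed positive power of $n$. For smaller $M$ they differ by at most a factor of order $\log n$. The remainder $(\log M)/n$, familiar from fixed candidates, is therefore unattainable even for two general estimators.

### 3.3 The cost of a parametric guide

**Assumption 3.3.**

(C.1) *The set $\Theta\subset\mathbb R^d$ is compact, and every $f_\theta$ satisfies (A.1) and (B.1).*

(C.2) *For all $\theta,\theta'\in\Theta$, $\|f_\theta-f_{\theta'}\|\le A|\theta-\theta'|$.*

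The guide is *correct* at $P$ if $f=f_\theta$ on $I$ for some $\theta$. Put
$$\Delta_n=\log n\,\sqrt{r_n/n}=n^{-(8s+1)/(8s+2)}(\log n)^{(5s+1)/(4s+1)} .$$

**Theorem 3.3.** *Suppose Assumption 3.3 holds.*

1. *There are constants $c,c_1,c_2,c_3$, depending only on $\kappa,s,A,\Theta$, such that for all estimators $\widehat\psi$ and $\widehat\psi_{\rm par}$ and all $P\in\mathcal P_s$,*
$$R(\widetilde\psi_{\rm g},P)\le R(\widehat\psi,P)+c\,\Delta_n. \tag{3.1}$$
*If the guide is correct at $P$, then also*
$$R(\widetilde\psi_{\rm g},P)\le R(\widehat\psi_{\rm par},P)+c\,n^{-3}. \tag{3.2}$$

2. *Let the guide be correct at an interior point $P_0$, and let $\alpha>0$. There is $c>0$ such that, for all large $n$, some estimator $\widehat\psi$ has the following property. Every estimator $\widetilde\psi$ with $R(\widetilde\psi,P_0)\le n^{-\alpha}\Delta_n$ satisfies*
$$\sup_{P\in\mathcal P_s}\big\{R(\widetilde\psi,P)-R(\widehat\psi,P)\big\}\ge c\,\Delta_n .$$

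By (3.2), the guided estimator keeps the leading constant of the parametric risk. For $\alpha<1/(8s+2)$, part 2 applies to every sequence of estimators with risk $O(1/n)$ at $P_0$. Thus $\Delta_n$ is the exact order of the worst-case cost of a guide.

**Remark 3.1.** *Both lower bounds hold when the censoring distribution is known and equal to that of the interior point. They also hold when the estimators to be combined or guided must have risk $O(\rho_n)$ uniformly on $\mathcal P_s$.*

## 4 Application to guided kernel smoothing

Take $s=2$ and consider the three estimators compared by Talamakrouni *et al.* (2016): ordinary kernel, guided kernel and logspline. Their bandwidths, guides and knots may be chosen from the full sample by any rules.

First combine them by (2.4), using the pilot from the proof of Theorem 3.2. Then guide the result by a family satisfying Assumption 3.3. Exponential densities with rates in a compact subset of $(0,\infty)$ qualify for suitable $\kappa$ and $A$. So do Weibull densities with parameters in a compact subset of $(0,\infty)^2$, provided $0\notin I$.

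Uniformly on $\mathcal P_2$, the risk of the final estimator exceeds the smallest of the three risks by at most $O(n^{-9/10}\log n)$. This is negligible relative to the minimax rate $n^{-4/5}$. When the guide is correct, its risk is at most that of the maximum likelihood fit plus $O(n^{-3})$. No analysis of the bandwidth or knot selectors is needed.

The guiding step contributes $O(n^{-17/18}(\log n)^{11/9})$. Simply returning $\widehat\psi_0$ whenever the test accepts would give the larger bound $O(r_n)=O(n^{-8/9}(\log n)^{4/9})$.

## 5 Conclusion

Under Assumptions 3.1–3.3, any density or hazard estimator can be given the accuracy of a parametric fit when the guide is correct. The cost elsewhere is negligible relative to the minimax risk, although in the worst case it exceeds $1/n$ by a power of $n$. The underlying combination rule needs only Assumption 3.1.

The lower bounds concern least favourable estimators, and a particular smoother may be cheaper to guide. The test in Section 2.3 uses $s$ and $A$. A logarithmic gap remains in Theorem 3.2 for small $M$. The constants are conservative, and we have not studied numerical performance.

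## 6 Appendix

Write $\ell=\log n$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed quantities in the statement being proved. "With high probability" means with probability $1-O(n^{-3})$, uniformly in $P$. Put
$$\varepsilon=|p_m-p|+\sup_I|\bar G_m-\bar G|+\sup_I|\bar H_m-\bar H| .$$
Since projections are contractions,
$$\|\omega_m-\omega\|_\infty\lesssim\varepsilon,\qquad \|\breve q-q\|+\|\breve\psi-\psi\|\lesssim\|\breve f-f\|+\varepsilon. \tag{6.1}$$

**Lemma 6.1.** *Under Assumption 3.1, $E\varepsilon^2\lesssim1/n$. With high probability, $\varepsilon^2\lesssim\ell/n$ and*
$$\|\breve f_{\mathcal N}-f\|^2\lesssim\min_{g\in\mathcal N}\|g-f\|^2+(\log|\mathcal N|+\ell)/n .$$

**Proof.** We use the inequality of Bitouzé *et al.* (1999), with the roles of $T$ and $C$ exchanged. For the untruncated Kaplan–Meier estimator and an absolute constant $c_0$, it states that
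$$P\big(\sqrt m\,\|S(\bar G_m-\bar G)\|_\infty>t\big)\le2.5\,e^{-2t^2+c_0t}.$$
We have $S\ge\kappa$ on $I$, and truncation reduces the error there. Together with the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, this gives $P(\sqrt n\,\varepsilon>t)\lesssim e^{-ct^2}$. The claims on $\varepsilon$ follow.

Let $g_*$ attain the minimum and put $x=\log|\mathcal N|+3\ell$. Define $\mu^\circ$ like $\mu_1$, with the true $\bar G$. Its mean is $F$ restricted to $I$. By Bernstein's inequality, with high probability,
$$\Big|\int_I\varphi\,d(\mu^\circ-F)\Big|\lesssim\|\varphi\|\sqrt{x/n}+x/n$$
for all $\varphi=g-g_*$ and $\varphi=|g-g_*|$ with $g\in\mathcal N$. Since $|\int\varphi\,d(\mu_1-\mu^\circ)|\lesssim\varepsilon\int|\varphi|\,d\mu^\circ$, the same bound holds for $\mu_1$. By (2.2),
$$\|\breve f_{\mathcal N}-f\|^2\le\|g_*-f\|^2+2\int_I(\breve f_{\mathcal N}-g_*)\,d(\mu_1-F).$$
Insert the bound, use the triangle inequality and solve the resulting quadratic inequality. □

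**Lemma 6.2.** *Fix the preliminary part, the functions $\widehat\psi_j=\widehat\psi_j[u]$ and a positive probability vector $w$.*

1. *If $Y$ has density $q$, then*
$$E\log\frac{U_j(w,u,Y)}{w_j}\ge\frac\eta2\big\{\|\psi_w-\psi\|^2-\|\widehat\psi_j-\psi\|^2\big\}-\eta\|(\omega_m-\omega)q\|^2-\frac2n .$$
2. *For two candidates labelled $0$ and $1$, put $\mathcal O(w)=w_1/w_0$. If $Y$ has density $g\in\mathcal Q$, then*
$$E\,\mathcal O(U(w,u,Y))\le\big(1+2\eta\|\omega_mg-\widehat\psi_0\|^2\big)\mathcal O(w)+\mathcal O(\pi).$$

**Proof.** If $Y$ has density $g\in\mathcal Q$, the scores $z_j=z_j(Y)$ satisfy
$$Ez_j=\langle d_j,\omega_mg-\psi_w\rangle-\tfrac14\|d_j\|^2,\qquad |z_j|\le3\kappa^{-4},\qquad Ez_j^2\le9\kappa^{-5}\|d_j\|^2 .$$
We use $9\kappa^{-5}\eta=1/8$ and $e^x\le1+x+x^2$ for $|x|\le1$.

1. Put $v=\sum_lw_l\|d_l\|^2$. Since $\sum_lw_ld_l=0$, we have $\sum_lw_lz_l=-v/4$. Hence
$$E\sum_lw_le^{\eta z_l}\le1-\eta v/4+\eta v/8\le1 .$$
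Jensen's inequality and (2.3) give $E\log(U_j/w_j)\ge\eta Ez_j-2/n$. With $e=(\omega_m-\omega)q$, we have $\omega_mq=\psi+e$. Therefore
$$Ez_j\ge\langle d_j,\psi-\psi_w\rangle-\tfrac12\|d_j\|^2-\|e\|^2=\tfrac12\big\{\|\psi_w-\psi\|^2-\|\widehat\psi_j-\psi\|^2\big\}-\|e\|^2 .$$

2. Put $D=\widehat\psi_1-\widehat\psi_0$, so that $d_1=w_0D$ and $d_0=-w_1D$. Then
$$E(z_1-z_0)=\langle D,\omega_mg-\widehat\psi_0\rangle-\big(\tfrac14+\tfrac{w_1}2\big)\|D\|^2,\qquad E(z_1-z_0)^2\le9\kappa^{-5}\|D\|^2 .$$
It follows that
$$Ee^{\eta(z_1-z_0)}\le1+\eta\big\{\|D\|\,\|\omega_mg-\widehat\psi_0\|-\tfrac18\|D\|^2\big\}\le1+2\eta\|\omega_mg-\widehat\psi_0\|^2 .$$
Finally, the odds of a mixture of two probability vectors are at most the sum of their odds. □

**Proof of Theorem 3.1.** Condition on the preliminary part, on the indices of the remaining failures in $I$, and on all other observations. Suppose $\nu\ge1$. The coordinates of $u^0$ are then independent with density $q$.

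Let $W_t(u)$ denote the random weights returned when $N=t$ and the starting vector is $u$. By the Markov property,
$$W_0(u)=\pi,\qquad W_{t+1}(u^0)\overset{d}{=}U\big(W_t(u^1),u^1,y_1\big), \tag{6.2}$$
where $W_t(u^1)$ uses fresh randomization.

Whichever coordinate is chosen first, $y_1$ has density $q$ and is independent of $u^1$. Hence $y_1$ and $u^1$ are also independent unconditionally. Relative to $q^{\otimes\nu}$, the vector $u^1$ has density
$$\frac1\nu\sum_{i=1}^\nu\frac{\breve q(u_i)}{q(u_i)} .$$
This density has mean one and variance $\nu^{-1}\int(\breve q-q)^2/q$. Let $Y$ have density $q$ and be independent of everything else. By the Cauchy–Schwarz inequality, the total variation distance between the laws of $(u^1,y_1)$ and $(u^0,Y)$ is at most
$$\xi=\|\breve q-q\|/(\kappa\sqrt\nu). \tag{6.3}$$

Fix $j$, and define
$$a_t=E\{-\log W_{t,j}(u^0)\},\qquad h_t(u,y)=E\{-\log U_j(W_t(u),u,y)\}.$$
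The second expectation is over the internal randomization only. By (2.3), $0\le h_t\le\log(n/\pi_j)$. Thus (6.2) and (6.3) give
$$a_{t+1}=Eh_t(u^1,y_1)\le Eh_t(u^0,Y)+\xi\log(n/\pi_j).$$

Let $e_t$ be the conditional mean of $\|\widetilde\psi-\psi\|^2-\|\widehat\psi_j-\psi\|^2$ when $N=t$. Part 1 of Lemma 6.2 and (6.1) give
$$Eh_t(u^0,Y)\le a_t-\frac\eta2e_t+c\varepsilon^2+\frac2n .$$
Combine the last two displays and average over $t=0,\dots,n-1$. Since $a_0=\log(1/\pi_j)$ and $a_n\ge0$,
$$\frac\eta{2n}\sum_{t=0}^{n-1}e_t\le\frac{\log(1/\pi_j)+2}{n}+\xi\log(n/\pi_j)+c\varepsilon^2 .$$

The variable $\nu$ is independent of the preliminary part. It is binomial, with at least $n/2$ trials and success probability $p\ge\kappa^2$. Hence $E(1+\nu)^{-1}\lesssim1/n$. This gives $P(\nu=0)\lesssim1/n$ and $E(\nu^{-1/2};\nu\ge1)\lesssim n^{-1/2}$. As the losses are bounded,
$$E\big\{\|\widetilde\psi-\psi\|^2-\|\widehat\psi_j-\psi\|^2\ \big|\ \text{preliminary part}\big\}\lesssim\log\frac n{\pi_j}\Big(\frac{\|\breve q-q\|}{\sqrt n}+\frac1n\Big)+\varepsilon^2. \tag{6.4}$$
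Take expectations and use (6.1), Lemma 6.1 and $\rho(P)\ge1/n$. □

**Proof of Corollary 3.1.** Fit the candidates to block 2. In the hazard case, multiply them by the estimator $\bar H_m/\bar G_m$ of $S$, recomputed from block 2. Truncate the results to $[0,1/\kappa]$, and let $\mathcal N$ be the set so obtained. It is independent of block 1, and $E\min_{g\in\mathcal N}\|g-f\|^2\lesssim R_m^*(P)+1/n$. Lemma 6.1, applied conditionally on block 2, gives $\rho(P)\lesssim R_m^*(P)+\log(Mn)/n$. Now apply Theorem 3.1. □

**A family of alternatives.** Both lower bounds use the following construction. Let $P_0$ be interior, with associated functions $f_0,S_0,\lambda_0,\psi_0$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $\int\phi=0$. Divide $I$ into $k$ equal cells $I_l$. Let $\phi_l$ be $\phi$ transported to $I_l$ without changing its height, and put $\Phi_l(t)=\int_0^t\phi_l$. Then $\Phi_l$ is supported in $I_l$ and $|\Phi_l|\lesssim1/k$.

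For $\sigma\in\{-1,1\}^k$, set
$$f_\sigma=f_0+a\sum_l\sigma_l\phi_l,\qquad a=\gamma k^{-s},$$
and keep the censoring distribution of $P_0$. For a sufficiently small constant $\gamma>0$, all the resulting laws $P_\sigma$ lie in $\mathcal P_s$. They satisfy
$$\frac{dP_\sigma}{dP_0}=1+\sum_l\sigma_l\chi_l,\qquad \chi_l(x,1)=\frac{a\phi_l(x)}{f_0(x)},\qquad \chi_l(x,0)=-\frac{a\Phi_l(x)}{S_0(x)},$$
with $\chi_l=0$ for $x\notin I_l$. The $\chi_l$ have disjoint supports, and
$$|\chi_l|\le ca\le\tfrac12,\qquad \int\chi_l\,dP_0=0,\qquad v_l:=\int\chi_l^2\,dP_0\le ca^2/k, \tag{6.5}$$
where $c$ does not depend on $\gamma$. The middle identity holds because every $P_\sigma$ has total mass one.

On $I_l$ we have $\lambda_\sigma-\lambda_0=a\sigma_l(\phi_l+\lambda_0\Phi_l)/S_\sigma$. So, for either target, the restriction of $\psi_\sigma$ to $I_l$ depends only on $\sigma_l$. For large $k$, its two versions are at squared distance $\asymp a^2/k$ from each other and from $\psi_0$. In particular,
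$$\|\psi_\sigma-\psi_0\|^2\asymp a^2. \tag{6.6}$$

Let $L_\sigma=dP_\sigma^n/dP_0^n$ and $\bar L=2^{-k}\sum_\sigma L_\sigma$. We write $\Pr$ for the law under which $\sigma$ is uniform and the sample comes from $P_\sigma$. We write $E_0$ for expectation under $P_0^n$. A *code* of size $B$ is a list of words $\sigma^1,\dots,\sigma^B$, equipped with the uniform prior on its entries. In a random code, the words are independent and uniform.

**Proof of Theorem 3.2.** *Upper bound.* The functions satisfying (A.1) and (B.1) have a $\sqrt{\rho_n}$-net $\mathcal N$ with $\log|\mathcal N|\lesssim\rho_n^{-1/(2s)}=n\rho_n$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). By Lemma 6.1 and (6.1), the pilot $\breve f_{\mathcal N}$ satisfies
$$\|\breve f-f\|^2+\|\breve\psi-\psi\|^2\lesssim\rho_n \tag{6.7}$$
with high probability and in expectation. Use either $\breve\psi$ itself or Theorem 3.1 with $\pi_j=1/M$.

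*Lower bound.* Take $k=\lceil n^{1/(2s+1)}\rceil$, so that $a^2\asymp\rho_n$ and $na^2\le\gamma^2k$. Let $\beta(B)$ be the expected Bayes risk of a random code of size $B$.

Split a code of size $MB$ into $M$ subcodes of size $B$, and let $\widehat\psi_j$ be the posterior mean for subcode $j$. Average the excess risk of any estimator over the words of the code. This average is at least the Bayes risk of the code minus the average Bayes risk of the subcodes. Taking expectations over the code gives
$$\mathcal E_n(M)\ge\beta(MB)-\beta(B)\qquad\text{for all }B. \tag{6.8}$$
We show that $\beta$ increases by order $a^2$ while $\log B$ increases by only $O(\sqrt k)$.

Put $\iota=\log(L_\sigma/\bar L)$, and let $\iota_0$ be its mean under $\Pr$. Changing one observation changes $\iota$ by $O(a)$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\iota\mid\sigma)\lesssim na^2\lesssim k$. Both $L_\sigma$ and $\bar L$ factorize over the cells. Hence $E(\iota\mid\sigma)$ is a sum of $k$ terms, of which the $l$th depends only on $\sigma_l$. Each term is the Kullback–Leibler divergence of one of two laws from their equal mixture, so it lies in $[0,\log2]$. Consequently,
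$$\operatorname{Var}(\iota)\lesssim k. \tag{6.9}$$

To bound $\beta$ from above, estimate the word by maximum likelihood. Given the data, an independent word $\sigma'$ satisfies $L_{\sigma'}>Be^t\bar L$ with probability at most $e^{-t}/B$. By a union bound and (6.6),
$$\beta(B)\lesssim a^2\big\{\Pr(\iota\le\log B+t)+e^{-t}\big\}. \tag{6.10}$$

To bound $\beta$ from below, put $A_l^\pm=B^{-1}\sum_bL_{\sigma^b}1\{\sigma_l^b=\pm1\}$. Let $\bar A_l^\pm$ be its mean over the code. The contribution of $I_l$ to the Bayes risk is at least a constant times
$$\frac{a^2}{k}E_0\frac{A_l^+A_l^-}{A_l^++A_l^-}\ge\frac{a^2}{2k}E_0\min(A_l^+,A_l^-).$$
If $\sigma$ and $\sigma'$ differ in one coordinate, (6.5) and Pinsker's inequality bound the total variation distance between $P_\sigma^n$ and $P_{\sigma'}^n$ by a constant times $\gamma$. For small $\gamma$, convexity then gives $E_0\min(\bar A_l^+,\bar A_l^-)\ge1/4$.

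Split each summand of $A_l^\pm$ according to whether $L_{\sigma^b}\le Be^{-t}\bar L$. Given the data, the average of the smaller parts has variance at most $e^{-t}\bar L^2$. The average of the larger parts has mean at most $\Pr(\iota>\log B-t)$, over the code and $P_0^n$. Therefore
$$E\,E_0|A_l^\pm-\bar A_l^\pm|\le e^{-t/2}+2\Pr(\iota>\log B-t).$$
Summing over the cells, we obtain, for some $c_4>0$,
$$\beta(B)\ge c_4a^2\big\{\tfrac14-2e^{-t/2}-4\Pr(\iota>\log B-t)\big\}. \tag{6.11}$$

Take $t$ to be a large constant multiple of $\sqrt k$. By (6.9)–(6.11) and Chebyshev's inequality,
$$\beta(B)\le c_4a^2/16\ \text{ if }\log B\le\iota_0-2t,\qquad \beta(B)\ge c_4a^2/8\ \text{ if }\log B\ge\iota_0+2t .$$
Also $\beta(1)=0$. Put $B_0=\max(1,\lfloor e^{\iota_0-2t}\rfloor)$ and $J=\lceil(4t+1)/\log M\rceil$. Then $\beta(M^JB_0)-\beta(B_0)\ge c_4a^2/16$. Summing (6.8) over these $J$ steps yields
$$\mathcal E_n(M)\gtrsim a^2/J\gtrsim\rho_n\min(1,\log M/\sqrt k).$$
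Since $k\asymp n\rho_n$, this is the stated bound. The last assertion follows from $\sqrt{n\rho_n}=n^{1/(4s+2)}$. □

**Lemma 6.3.** *Suppose Assumptions 3.1–3.3 hold, and use the pilot of Section 2.3. With high probability,*
$$V\lesssim\|\breve f-f\|^2+r_n,\qquad \|\breve f-f\|^2\lesssim\max(V,0)+r_n .$$

**Proof.** Here $\sqrt{k\ell}/n\asymp r_n$. The kernel of $\Pi$ is $O(k)$ and vanishes unless its arguments lie in the same cell. Thus $\Pi$ is bounded in the supremum norm, and $\|\varphi\|_\infty\lesssim\sqrt k\|\varphi\|$ on its range.

Condition on block 1, with $\varepsilon^2\lesssim\ell/n$. For $b=2,3$, write
$$\Pi\mu_b-\Pi\breve f=e+\zeta_b,\qquad e=\Pi(f\bar G/\bar G_m-\breve f).$$
Then $\|e\|_\infty\lesssim1$, and $\zeta_2,\zeta_3$ are independent and centred. Taylor approximation of $f-\breve f$ on each cell gives
$$\|e-(f-\breve f)\|\lesssim\varepsilon+k^{-s}\lesssim\sqrt{r_n}. \tag{6.12}$$
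For a fixed $\varphi$ in the range of $\Pi$, Bernstein's inequality gives, with high probability,
$$|\langle\varphi,\zeta_b\rangle|\lesssim\|\varphi\|\sqrt{\ell/n}+\|\varphi\|_\infty\,\ell/n. \tag{6.13}$$

We also use Talagrand's inequality in the following form (Bousquet, 2002). Let $Z$ be the supremum of the empirical means, over $m$ i.i.d. observations, of a countable class of centred functions bounded by $b_0$ with variances at most $v_0$. Then $Z\lesssim EZ+\sqrt{v_0x/m}+b_0x/m$ with probability at least $1-e^{-x}$.

Apply this to the unit ball of the range of $\Pi$, where $v_0\lesssim1$ and $b_0\lesssim\sqrt k$. Since $E\|\zeta_2\|^2\lesssim k/n$, we get $\|\zeta_2\|\lesssim\sqrt{k/n}$ with high probability. By Bernstein's inequality and a union bound, every cell contains $O(n/k+\ell)$ failures with high probability. Hence $\|\zeta_2\|_\infty\lesssim1+k\ell/n$.

Use (6.13) with $\varphi=e$, and then with $\varphi=\zeta_2$ and $b=3$, conditionally on block 2. This gives
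$$\big|V-\|e\|^2\big|\lesssim\|e\|\sqrt{\ell/n}+\ell/n+\sqrt{k\ell}/n+k\ell^2/n^2 .$$
So $|V-\|e\|^2|\le\|e\|^2/2+O(r_n)$, and (6.12) completes the proof. □

**Proof of Theorem 3.3.**

*Part 1.* Let $\mathcal G$ be the event on which Lemmas 6.1 and 6.3 hold. It depends only on the preliminary part, and its complement contributes $O(n^{-3})$ to each risk.

If the guide is correct, then $\|\breve f-f\|^2\lesssim\ell/n$ on $\mathcal G$, because $|\mathcal N|\lesssim n^d$. We can therefore choose $c_1$ and $c_2$ so that, in this case, $V\le c_1r_n$ and $\|\breve\psi-\psi\|\le c_2\sqrt{\ell/n}$ on $\mathcal G$.

To prove (3.2), suppose that the guide is correct and work on $\mathcal G$. The ball used to define $\widehat\psi_0$ contains $\psi$. Hence, for every $u$,
$$\|\widehat\psi_0[u]-\psi\|\le\min\big\{\|\widehat\psi_{\rm par}[u]-\psi\|,\ 2c_2\sqrt{\ell/n}\big\}. \tag{6.14}$$
By (6.1), $\|\omega_mg-\widehat\psi_0[u]\|^2\lesssim\ell/n$ for both $g=q$ and $g=\breve q$.

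Condition as in the proof of Theorem 3.1, and also on $N$ and the sequence of chosen coordinates. Then $y_t$ has density $q$ if its coordinate has not been chosen before, and density $\breve q$ otherwise. It is independent of $u^t$ and of the later synthetic draws, hence of $(u^t,w^t)$. Part 2 of Lemma 6.2 gives
$$E\,\mathcal O(w^{t-1})\le(1+c_5\ell/n)\,E\,\mathcal O(w^t)+\mathcal O(\pi),$$
where $c_5$ does not depend on $c_3$. Iterating from $w^N=\pi$, we find
$$Ew_1^0\le E\,\mathcal O(w^0)\le n^{1+c_5}\mathcal O(\pi).$$
With $c_3=c_5+4$, this is at most $2n^{-3}$. By convexity,
$$\|\widetilde\psi_{\rm g}-\psi\|^2\le\|\widehat\psi_0-\psi\|^2+\kappa^{-4}w_1^0 .$$
Together with (6.14), this proves (3.2).

Now let $P\in\mathcal P_s$ be arbitrary. If $V>c_1r_n$, there is no excess loss over $\widehat\psi$. On $\mathcal G\cap\{V\le c_1r_n\}$, Lemma 6.3 and (6.1) give $\|\breve q-q\|\lesssim\sqrt{r_n}$. This event depends only on the preliminary part, so (6.4) applies with $j=1$. The conditional excess risk is at most a constant times
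$$\ell\big(\sqrt{r_n/n}+1/n\big)\lesssim\Delta_n .$$
This proves (3.1).

*Part 2.* Use the alternatives with $k=\lceil r_n^{-1/(2s)}\rceil$. Then $a^2\asymp r_n$ and $n^2a^4/k\le\gamma^4\ell$. By (6.5), for independent uniform $\sigma,\sigma'$,
$$E_0\bar L^2=E\Big(1+\sum_l\sigma_l\sigma_l'v_l\Big)^n\le\prod_l\cosh(nv_l)\le e^{c\gamma^4\ell}.$$
Choose $\gamma$ so that this is at most $n^{\alpha/4}$. The mean of $\bar L$ under $\Pr$ is $E_0\bar L^2$, so $\Pr(\bar L\le8n^{\alpha/4})\ge7/8$.

Given $\sigma$, the variance of $\log L_\sigma$ is $O(na^2)$. Its conditional mean is a sum of $k$ terms, of which the $l$th depends only on $\sigma_l$ and lies in $[0,nv_l]$. Its total variance is therefore $O(na^2+\ell)=O(na^2)$. So $\log L_\sigma$ lies, with probability at least $7/8$, in a fixed interval of length $O(a\sqrt n)$.

Cover this interval by intervals of length $\alpha\ell/4$. Since $a\sqrt n/\ell\to\infty$, there is a number $y>0$ such that
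$$\Pr\big(y\le L_\sigma\le yn^{\alpha/4},\ \bar L\le8n^{\alpha/4}\big)\gtrsim\frac{\ell}{a\sqrt n}. \tag{6.15}$$

Take a random code of size $B=\lceil yn^{-\alpha/2}\rceil$, and generate the sample from its first word. On the event in (6.15), the sum $\sum_{b\ge2}L_{\sigma^b}$ has conditional mean $(B-1)\bar L\le8yn^{-\alpha/4}$. With conditional probability at least $1/2$, it is therefore at most $16yn^{-\alpha/4}$. In that case the first word has posterior probability at least $1-16n^{-\alpha/4}$.

Let $\widehat\psi$ be the posterior mean. By (6.6), for large $n$ and some $c_6>0$, we then have
$$\|\widehat\psi-\psi_0\|^2\ge c_6a^2,\qquad \frac1B\sum_bL_{\sigma^b}\le2n^{3\alpha/4}. \tag{6.16}$$
The event $\mathcal A$ described by (6.16) is symmetric in the words. Hence there is a fixed code whose mixture $Q=B^{-1}\sum_bP_{\sigma^b}^n$ satisfies $Q(\mathcal A)\gtrsim\ell/(a\sqrt n)$. Take its posterior mean as the estimator $\widehat\psi$ in the theorem.

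On $\mathcal A$ we have $dQ/dP_0^n\le2n^{3\alpha/4}$. Thus, for every $\widetilde\psi$,
$$\begin{aligned}
\frac1B\sum_b\big\{R(\widetilde\psi,P_{\sigma^b})-R(\widehat\psi,P_{\sigma^b})\big\}&=E_Q\|\widetilde\psi-\widehat\psi\|^2\\
&\ge E_Q\Big[1_{\mathcal A}\Big(\tfrac12\|\widehat\psi-\psi_0\|^2-\|\widetilde\psi-\psi_0\|^2\Big)\Big]\\
&\ge c\,\ell a/\sqrt n-2n^{3\alpha/4}R(\widetilde\psi,P_0).
\end{aligned}$$
The first term is of order $\Delta_n$. Under the hypothesis on $\widetilde\psi$, the second is at most $2n^{-\alpha/4}\Delta_n$. This proves part 2. □

**Proof of Remark 3.1.** All the alternatives share the censoring distribution of $P_0$, which proves the first assertion.

In both lower bounds $a^2\lesssim\rho_n$, so each posterior mean is within $O(\sqrt{\rho_n})$ of $\psi_0$. Take $\breve\psi$ from (6.7) and a large constant $c$. Keep the posterior mean if $\|\breve\psi-\psi_0\|^2\le c\rho_n$, and use the truncated $\breve\psi$ otherwise. By the triangle inequality, the modified estimator has risk $O(\rho_n)$ uniformly on $\mathcal P_s$. Under every $P_\sigma$ it equals the posterior mean with high probability. The lower bounds therefore change by only $O(n^{-3})$. □

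## References

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024). On the statistical complexity of sample amplification. *Ann. Statist.* **52**, 2767-2790.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *Proc. 37th Int. Conf. Machine Learning*.

Baraud, Y. (2011). Estimator selection with respect to Hellinger-type risks. *Probab. Theory Relat. Fields* **151**, 353-401.

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**, 30-59.

Bellec, P.C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864-1903.

Bitouzé, D., Laurent, B. and Massart, P. (1999). A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Ann. Inst. H. Poincaré Probab. Statist.* **35**, 735-763.

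Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334**, 495-500.

Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Han, T.S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752-772.

Herbster, M. and Warmuth, M.K. (1998). Tracking the best expert. *Mach. Learn.* **32**, 151-178.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882-904.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Juditsky, A., Rigollet, P. and Tsybakov, A.B. (2008). Learning by mirror averaging. *Ann. Statist.* **36**, 2183-2206.

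Keleş, S., van der Laan, M. and Dudoit, S. (2004). Asymptotically optimal model selection method with right censored outcomes. *Bernoulli* **10**, 1011-1037.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* **2**, 630-649.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**, 3396-3410.

Luo, Y. and Barber, R.F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

Marron, J.S. and Padgett, W.J. (1987). Asymptotically optimal bandwidth selection for kernel density estimators from randomly right-censored samples. *Ann. Statist.* **15**, 1520-1535.

Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. *Adv. Neural Inf. Process. Syst.* **33**.

Olkin, I. and Spiegelman, C.H. (1987). A semiparametric approach to density estimation. *J. Amer. Statist. Assoc.* **82**, 858-865.

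Shannon, C.E. (1957). Certain results in coding theory for noisy channels. *Inform. Control* **1**, 6-25.

Talamakrouni, M., Van Keilegom, I. and El Ghouch, A. (2016). Parametrically guided nonparametric density and hazard estimation with censored data. *Comput. Stat. Data Anal.* **93**, 308-323.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Wintenberger, O. (2017). Optimal learning with Bernstein online aggregation. *Mach. Learn.* **106**, 119-141.

Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* **28**, 75-87.
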